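# Two-Sided Funnel Contracts for Collaborative Signal Temporal Logic Tasks: Exponential Worst-Case Effort on Acyclic Graphs and PSPACE-Hardness with One Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the limits of the contracts by which Liu, Saoud and Dimarogonas enforce collaborative signal temporal logic (STL) tasks. These contracts keep each robustness function between a lower and an upper bound. They can be met if the task dependency graph is acyclic and the design is regular, meaning that the derivative of each robustness function in its own agent's state stays away from zero. We first show that meeting them can require effort exponential in the number of agents, for every controller, although moving one agent a bounded distance satisfies the specification. For a saturating concave predicate repeated along a path, this holds for all admissible funnel parameters. For conjunctions of affine predicates, it holds for all regular designs. On paths of scalar integrators with uniformly regular designs, the worst-case growth factor per agent is exactly $\min\{\bar\kappa,2\}$, where $\bar\kappa>1$ bounds the ratio of a task's sensitivity to the neighbor and to its own agent. We then show that a single cycle of length two makes it PSPACE-hard to decide whether regular contracts can be met at all, even when the predicates are affine and a straight line satisfies the specification.

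**Index Terms**—Multi-agent systems, signal temporal logic, assume-guarantee contracts, prescribed performance control, lower bounds, computational complexity.

## I. Introduction

Networks of agents are increasingly asked to do more than reach consensus or hold a formation [1]. Signal temporal logic (STL) [2] describes requirements that combine spatial constraints with deadlines, and its robust semantics [3] measures the margin by which they hold. Planning for such requirements becomes expensive in large networks, which motivates closed-form feedback laws with compositional guarantees.

Prescribed performance control [4] provides such laws. Following [5], [6], the robustness of a task is kept inside a funnel with a rising lower bound and a constant upper bound. Liu, Saoud and Dimarogonas [8] treat these funnels as assume-guarantee contracts [7]. Their distributed controller enforces distinct collaborative tasks with concave robustness functions under two structural hypotheses. The task dependency graph must be acyclic, and the derivative of each robustness function in its own agent's state must not vanish. We call the second hypothesis *regularity*. The controller is cheap to evaluate and was demonstrated on 1000 agents.

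The goal of this paper is to determine whether that result can be strengthened in two natural ways: by an input bound that is polynomial in the number $N$ of agents, and by an efficient exact test that replaces acyclicity. The first is impossible, and so is the second unless P = PSPACE. Both obstructions occur for uncoupled scalar integrators and apply to centralized controllers with full knowledge of the problem. In all our examples a straight line satisfies the STL specification, so the difficulty is introduced by the contracts.

**Related work:** Acyclicity is also assumed in the observer-based extension [9] and, for undirected task graphs, in [10]. Barrier function methods [11] and the distributed optimization approach [12] impose no upper bound on robustness, and our results do not restrict them. Impossibility results for string stability [13], [14] limit the information available to the controller, whereas ours do not. We know of no earlier lower bound in $N$ on the effort, or on the complexity, of meeting STL funnel contracts.

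The idea of chaining folding maps comes from Nesterov's Chebyshev–Rosenbrock functions [15], [16]. The closest result is due to Jarre [15], who showed that piecewise linear descent paths for one such nonconvex function need exponentially many segments. Our oscillation count is a noise-tolerant form of the classical growth of variation under piecewise monotone maps [17]. PSPACE-hardness of motion planning among obstacles goes back to Reif [18], and our reduction starts from a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [19]. What is new here is that funnel contracts produce these phenomena from convex specifications with constant margins.

We make three contributions.

- *Concerning effort:* For a path of agents sharing one saturating concave predicate, every admissible choice of funnels requires exponential effort (Theorem 8). A matching upper bound gives the exact worst-case growth factor for uniformly regular designs on paths of scalar agents (Corollary 9).
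- *Concerning predicates:* Exponential effort is also needed for affine predicates with coefficients in $\{0,\pm1,\pm3/2\}$. This bound holds for every regular trajectory that satisfies the specification. It survives any change of funnel shape and any reweighting of the predicates within a prescribed ratio (Theorem 14).
- *Concerning task graphs:* With one cycle of length two, realizability of regular contracts is PSPACE-hard (Theorem 16). On acyclic graphs, estimating the required effort is PSPACE-hard even with a nearly exponential gap (Theorem 17).

## II. Preliminaries and Problem Formulation

**Notation:** We write $(s)_+=\max\{s,0\}$ and $\partial_j=\partial/\partial x_j$. Lengths and diameters in $\mathbb R^N$ refer to $\|\cdot\|_\infty$.

### A. Multi-agent systems and STL tasks

We consider the agents
$$\dot x_i=u_i,\qquad x_i\in\mathbb R,\qquad i=1,\dots,N,$$
which are a special case of the model in [8]. A *trajectory* is a locally absolutely continuous map $x:[0,\infty)\to\mathbb R^N$ starting at a given state $x^0$. Its *effort* is
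$$J(x)=\int_0^1\|u(t)\|_\infty\,dt .$$
The peak input is at least $J(x)$, and $J(x)$ is at least the total variation of any one agent on $[0,1]$.

Agent $i$ has the task $\phi_i=G_{[a_i,2]}\psi_i$, where $G$ is the always operator. It is a *leader* if $a_i=1$ and a *follower* if $a_i=0$. No other tasks are needed. The formula $\psi_i$ is a finite conjunction of predicates $P_{ip}(x)\ge0$ and involves $x_i$. Put $d_i=\min_pP_{ip}$.

A trajectory satisfies $\bar\phi=\bigwedge_i\phi_i$ *with robustness* $r\ge0$ if $d_i(x(t))\ge r$ for all $i$ and all $t\in[a_i,2]$. Plain satisfaction is the case $r=0$. The *task dependency graph* has an edge $(i,j)$, $j\ne i$, if $\psi_i$ involves $x_j$. It is a *path* if its edges are $(i,i-1)$ for $2\le i\le N$.

**Assumption 1.** Each task has a *robustness function* $\rho_i$ of the variables in $\psi_i$. This function is concave and continuously differentiable, has bounded superlevel sets in those variables, and is positive only where $\psi_i$ holds. Its maximum is denoted by $\rho_i^{opt}$.

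Unless stated otherwise, we use the smooth conjunction of [8],
$$\rho_i=-\frac1\eta\ln\sum_pe^{-\eta P_{ip}} .\tag{1}$$
For a single predicate, this is the predicate function itself. For at most ten predicates and $\eta\ge3$,
$$d_i-1\le\rho_i\le d_i .\tag{2}$$

### B. Funnel contracts

**Definition 2** (Designs). A *design* assigns to each agent a constant $\rho_i^{max}$ and a lower bound $\ell_i(t)=\rho_i^{max}-\gamma_i(t)$, where
$$\gamma_i(t)=(\gamma_i^0-\gamma_i^\infty)e^{-l_it}+\gamma_i^\infty,\qquad \gamma_i^0\ge\gamma_i^\infty>0,\quad l_i\ge0 .$$
These must satisfy
$$\ell_i(0)<\rho_i(x^0)<\rho_i^{max}<\rho_i^{opt},\qquad \ell_i(a_i)>0 .\tag{3}$$
A trajectory *fulfils* the design if, for all $t\ge0$, it lies in
$$\Omega(t)=\{x:\ \ell_i(t)<\rho_i(x)<\rho_i^{max}\text{ for all }i\}.$$
The design is *realizable* if some trajectory fulfils it. Its *cost* $J^*$ is the infimum of the efforts of these trajectories, with $\inf\emptyset=\infty$.

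The parameter rules of [8, Sec. IV-A] imply (3). Since our agents have no dynamical couplings, the contracts of [8] carry no assumptions. Weak and uniform strong satisfaction of all local contracts then both mean that the trajectory fulfils the design. Such a trajectory satisfies $\bar\phi$. It also remains in $\Omega_0$, the connected component of $x^0$ in $\Omega(0)$.

**Definition 3** (Regularity). A trajectory is *regular* if $\partial_i\rho_i(x(t))\neq0$ for all $i$ and all $t\in[0,1]$. A design is *regular* if
$$\mu:=\inf_{\Omega_0}\min_i|\partial_i\rho_i|>0 .$$
For a regular design, put
$$\kappa=\sup_{\Omega_0}\max_i\frac{\sum_{j\ne i}|\partial_j\rho_i|}{|\partial_i\rho_i|},\qquad D=\operatorname{diam}\Omega_0,\qquad\bar\gamma=\max_i\gamma_i^0 .$$
A sequence of regular designs indexed by $N$ is *uniformly regular* if $1/\mu$, $\kappa$, $D$ and $\bar\gamma$ are bounded independently of $N$.

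**Remark 4.** The nonvanishing hypothesis in [8, Sec. IV-A] needs a domain. It cannot hold everywhere, because $\rho_i$ has a maximizer. It cannot even hold on the whole funnel of one collaborative task: where a neighbor's coordinate is largest on $\{\rho_i\ge r\}$, one has $\rho_i=r$ and $\partial_i\rho_i=0$. We therefore verify it on $\Omega_0$, which contains every trajectory that fulfils the design. Our lower bounds use it only along the trajectory, or not at all.

### C. Problem statement

**Problem 5.** How fast can $J^*$ grow with $N$ for uniformly regular designs on acyclic task dependency graphs? How hard is it to decide realizability of a regular design if the graph contains a cycle?

Section III treats the first question and Section IV the second. Section V gives explicit examples.

## III. Control Effort for Acyclic Task Dependencies

### A. Upper bounds

We begin with the bounds against which the constructions will be compared.

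**Proposition 6.** *Every regular design on an acyclic task dependency graph is realizable, and*
$$J^*\le\frac{\bar\gamma}{\mu}\,(1+\kappa+\dots+\kappa^{N-1}).\tag{4}$$
*If the graph is a path, then also $J^*\le2^{N+1}D$.*

*Proof:* See the Appendix.

### B. A lower bound for all designs

The predicate $x_i\le F(x_{i-1})$, with $F$ concave, describes a convex set. An upper bound on its robustness keeps the state near the graph of $F$, which is not convex. A chain of such contracts can therefore force the agents to compute the iterates of $F$ up to a small error. We use the tent map $T_\lambda(s)=1-\lambda|s|$.

**Proposition 7.** *Let $1<\beta<\lambda$. There are $\delta,c>0$ with the following property for every $n\ge0$. Suppose that $s_0,\dots,s_n:[0,1]\to\mathbb R$ are continuous, that $\max s_0-\min s_0\ge1/2$, and that*
$$|s_j(t)-T_\lambda(s_{j-1}(t))|\le\delta\qquad(1\le j\le n,\ 0\le t\le1).$$
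*Then some $s_j$ has total variation at least $c\beta^n$.*

*Proof:* See the Appendix.

For $1<\lambda<2$ and $\delta>0$ with $\lambda(1+\delta)\le2$, put $B=4/(\lambda-1)$. Let agent 1 be a leader and let the others be followers. Each has the single predicate $\rho_i\ge0$, where
$$\begin{aligned}\rho_1&=4-4(x_1-1)^2,\\ \rho_i&=4-\sum_{\sigma=\pm1}\Big(1+\frac{x_i-1+\sigma\lambda x_{i-1}}{\delta}\Big)_+^2-(-x_i-B)_+^2,\quad i\ge2.\end{aligned}\tag{5}$$
The initial state is $x_1^0=-1/2$ and $x_i^0=T_\lambda(x_{i-1}^0)$. The followers' robustness functions saturate at the value 4 in the interior of their predicate sets.

**Theorem 8.** *Let $1<\beta<\lambda<2$. There are $\delta,c>0$ such that, for all $N\ge3$, the path specification (5) satisfies Assumption 1 and has the following properties.*

*i) A trajectory of effort 1, along which only the leader moves, satisfies $\bar\phi$ with robustness 2.*

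*ii) There is a regular design with $\mu\ge1$, $\kappa\le\lambda$, $D\le4$ and $\bar\gamma\le11$.*

*iii) Every design, regular or not, has $J^*\ge c\beta^N$.*

*Proof:* See the Appendix.

**Corollary 9.** *Fix $\bar\kappa>1$. Over all sequences of path specifications with uniformly regular designs and $\kappa\le\bar\kappa$,*
$$\sup\ \limsup_{N\to\infty}\,(J^*)^{1/N}=\min\{\bar\kappa,2\}.$$

*Proof:* Proposition 6 gives the upper bound. For the lower bound, apply Theorem 8 with $\beta<\lambda<\min\{\bar\kappa,2\}$ and let $\beta$ approach this minimum. ∎

By (4), the cost is at most $\bar\gamma N/\mu$ when $\kappa\le1$. Hence $\kappa=1$ is the exact threshold for exponential worst-case growth.

### C. A lower bound for affine predicates

Theorem 8 uses saturation to keep each follower near one side of its predicate set. We now obtain the same effect from regularity alone, for a whole class of robustness functions.

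**Definition 10.** Let $\Lambda\ge1$. A robustness function is *$\Lambda$-comparable* if $d_i-1\le\rho_i\le\Lambda d_i$ wherever $d_i\ge0$.

For at most ten predicates and $\eta\ge3$, this includes (1), even after each predicate function is multiplied by its own weight in $[1,\Lambda]$.

Suppose that an agent must lie between a floor and a ceiling, and that it starts near the ceiling. Along a regular trajectory it cannot cross the maximizer of its own robustness, so it covers a fixed fraction of the gap. Using this agent as the floor of another agent reduces the gap again. A short stack of agents therefore tracks the ceiling accurately.

Fix integers $\Lambda\ge1$ and $L\ge20$, and put
$$m=10\Lambda,\quad E=20\Lambda^2,\quad M=2L,\quad k=2\Lambda\lceil\log_2(2M+3)\rceil,\quad R=M+mk+3 .$$

**Definition 11** (Circuits). A *circuit* is a specification built from leaders and gates.

- A leader $y$ has a *target sign* $\sigma\in\{\pm1\}$ and the two predicate functions $\sigma y-L+3$ and $2R-\sigma y$.
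- A *gate* of height $k'\le k$ consists of followers $z_1,\dots,z_{k'}$, and its *output* is $z_{k'}$. Its *ceiling* is $F=\min\{A,A',M\}$. Here $A$ and $A'$ are affine functions of at most two inputs in total, which are leaders or outputs of other gates. With the constant $z_0=-M$, follower $z_r$ has the predicate functions
$$\begin{array}{ll}A+3-z_r,\quad A'+3-z_r,\quad M+3-z_r&\text{(ceiling)},\\ z_r-z_{r-1}+m&\text{(floor)},\\ 2R\pm x_j\ \text{ for each other agent $x_j$ occurring above}&\text{(box)}.\end{array}$$
- Every leader $y$ feeds a *guard*, which is a gate of height one with $A=y$ and $A'=-y$.

A state is *nominal* if all leaders lie in $[-L,L]$ and every follower equals the ceiling of its gate. Let $W$ be the set of states in which all leaders lie in $[-L-2,L+2]$ and every follower is within 2 of its ceiling. The circuit is *confined* if $W\subseteq[-M,M]^N$.

Each task has at most ten predicates, and (1) satisfies Assumption 1 because of the box predicates. The *standard design* uses (1) with $\eta\ge3$ and
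$$\rho_i^{max}=4,\qquad\ell_i(t)=\begin{cases}1&\text{for followers},\\1-2L(4L)^{-t}&\text{for leaders}.\end{cases}$$

**Proposition 12.** *For a confined circuit with nominal initial state, the standard design satisfies (3) and is regular, with $\Omega_0\subseteq W$ and $\mu\ge1/2$. Suppose that a polygonal path of nominal states joins $x^0$ to a state in which every leader equals $\sigma L$. Then $J^*$ is at most the length of that path.*

*Proof:* See the Appendix.

**Proposition 13.** *Consider a confined circuit with nominal initial state and any $\Lambda$-comparable robustness functions. Along every regular trajectory satisfying $\bar\phi$, each gate of height $k$ obeys $|z_k-F|\le E$ for all $t\in[0,1]$.*

*Proof:* See the Appendix.

The error $E$ does not depend on the amplitude $L$, so Proposition 7 applies once $L$ is a large enough constant.

**Theorem 14.** *For every integer $\Lambda\ge1$ there are $c,C>0$ and $\theta>1$ such that the following holds for all $N\ge2$. There are an initial state and a specification for $N$ agents with an acyclic task dependency graph. Each task involves at most three agents and at most eight affine predicates, with linear coefficients in $\{0,\pm1,\pm3/2\}$ and constant terms of size at most $C$. Moreover:*

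*i) A trajectory of effort at most $C$, along which only one agent moves, satisfies $\bar\phi$ with robustness 3.*

*ii) The standard designs form a uniformly regular sequence.*

*iii) For any $\Lambda$-comparable robustness functions, every regular trajectory satisfying $\bar\phi$ has effort at least $c\theta^N$. In particular, every regular design has $J^*\ge c\theta^N$.*

*Proof:* See the Appendix.

**Remark 15.** The first sentence of part iii) does not mention funnels. It applies to any method that keeps the derivatives $\partial_i\rho_i$ nonzero, including methods with time-varying upper bounds. Unlike Theorem 8, it says nothing about designs that give up regularity. Together with (4), it shows that the standard designs have cost $2^{\Theta(N)}$.

## IV. Complexity of Contract Satisfaction

The *solution graph* of a Boolean formula has the satisfying assignments as vertices. Two of them are adjacent if they differ in one variable. We use the following result of [19, Sec. 3.3]: given a CNF formula with at most three literals per clause and two satisfying assignments, it is PSPACE-complete to decide whether they are connected in the solution graph.

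In this section, an *instance* is a confined circuit with $\Lambda=1$, a nominal initial state, and the robustness functions (1) with $\eta=3$. Its standard design is regular by Proposition 12.

### A. Task graphs with one cycle

By Proposition 6, every regular design on an acyclic graph is realizable. One additional edge changes this.

**Theorem 16.** *It is PSPACE-hard to decide whether the standard design of an instance is realizable. This holds for instances with all of the following properties.*

*i) The task dependency graph has exactly one directed cycle, which has length two.*

*ii) All coefficients of the predicates are integers bounded by a polynomial in $N$.*

*iii) A straight-line motion satisfies $\bar\phi$ with robustness 3, and its end point lies in $\Omega(t)$ for all $t\ge0$.*

*iv) If the standard design is not realizable, then no regular design is realizable.*

*Proof:* See the Appendix.

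Unless P = PSPACE, acyclicity cannot be replaced by a necessary and sufficient condition that is checkable in polynomial time. Unless NP = PSPACE, realizability also has no sound and complete system of polynomial-size, efficiently verifiable certificates. By iii), checking that the funnels are compatible at every time does not help.

### B. Estimating the effort on acyclic graphs

One might hope to detect the expensive acyclic specifications before deployment. This is also intractable.

**Theorem 17.** *Fix $0<\varepsilon<1/2$. For instances with an acyclic task dependency graph and property iii) of Theorem 16, it is PSPACE-hard to distinguish the following two cases:*

- *the standard design has $J^*\le2^{N^\varepsilon}$;*
- *every regular design has $J^*\ge2^{N^{1-\varepsilon}}$.*

*Proof:* See the Appendix.

## V. Case Study

### A. An explicit chain

Take (5) with $\lambda=1.9$ and $\delta=0.05$, so that $\lambda(1+\delta)\le2$. This inequality is all that the Appendix uses for parts i) and ii) of Theorem 8 and for estimate (6). Hence every trajectory that fulfils a design obeys $|x_i-T_\lambda(x_{i-1})|\le0.05$ for $2\le i\le N-1$. For $j+2\le N-1$, this gives
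$$|x_j|=\tfrac12\ \Rightarrow\ x_{j+2}\ge0.76,\qquad x_j=0\ \Rightarrow\ x_{j+2}\le-0.755 .$$

The leader passes from $-1/2$ through $0$, so agent 3 crosses $[-\frac12,\frac12]$. Each crossing by agent $j$ forces two crossings by agent $j+2$. For even $N\ge4$, agent $N-1$ therefore crosses this interval at least $2^{N/2-2}$ times before time 1.

| $N$ | Effort sufficient for $\bar\phi$ | Effort necessary for any design |
|---|---|---|
| 20 | 1 | $\ge256$ |
| 100 | 1 | $>10^{14}$ |
| 1000 | 1 | $>10^{149}$ |

The same numbers bound from below the number of pieces of a piecewise constant input, even if its amplitude is unlimited.

### B. Difference predicates

Suppose that the graph is acyclic and that each collaborative robustness function depends on a single difference $x_i-x_j$. Then $\kappa\le1$. The proof of Proposition 6 uses bounded superlevel sets only to ensure that $\Omega(0)$ is bounded. Thus every regular design with bounded $\Omega(0)$ has $J^*\le\bar\gamma N/\mu$. All but two of the collaborative tasks in the 1000-room example of [8] are of this difference form.

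## VI. Conclusions

We established two limits of the funnel contracts of [8]. On acyclic task graphs they can require exponential effort from every controller, and we determined the worst-case growth factor for uniformly regular designs on scalar paths. With one cycle, their realizability is PSPACE-hard. These are worst-case limits of the encoding, since the underlying STL specifications are easy to satisfy. Polynomial input bounds for the whole fragment therefore require changing the encoding, for instance by dropping both the upper bound and regularity. Alternatively, one can keep the encoding and impose a condition such as $\kappa\le1$.

## Appendix

**Proof of Proposition 6.** Number the agents so that $\rho_i$ depends only on $x_1,\dots,x_i$. The Jacobian $H$ of $\rho=(\rho_1,\dots,\rho_N)$ is triangular and is invertible on $\Omega_0$. Put
$$\nu_i^0=\rho_i(x^0),\qquad \nu_i^1=\max\{\nu_i^0,\ \rho_i^{max}-\gamma_i^\infty/2\},$$
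and choose $\tau\in(0,1]$ with $\ell_i(\tau)<\nu_i^0$ for all $i$.

Let $\nu:[0,\tau]\to\mathbb R^N$ be a continuous, piecewise affine, componentwise nondecreasing path from $\nu^0$ to $\nu^1$. By Peano's theorem, $\dot x=H(x)^{-1}\dot\nu$ has a local solution from $x^0$. Along it, $\rho(x(t))=\nu(t)$. The solution therefore stays in $\Omega_0\cap\rho^{-1}(\prod_i[\nu_i^0,\nu_i^1])$. This is a compact subset of the open set $\Omega_0$, because the preimage is a closed subset of the bounded set $\Omega(0)$ and $\Omega_0$ is closed in $\Omega(0)$. Hence the solution extends to $[0,\tau]$.

Keep the state constant after time $\tau$. Since $\ell_i(t)<\nu_i^0$ for $t\le\tau$ and $\ell_i(t)<\nu_i^1<\rho_i^{max}$ for all $t$, this trajectory fulfils the design.

If $\nu$ is affine, then $|\dot\nu_i|\le\bar\gamma/\tau$, and so
$$|\dot x_i|\le\frac{\bar\gamma}{\mu\tau}+\kappa\max_{j<i}|\dot x_j| .$$
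Induction on $i$ and integration give (4).

For a path, raise the components of $\nu$ one at a time. While $\nu_j$ rises, the agents $i<j$ rest and $x_j$ is monotone. For $i>j$, the level $\nu_i$ is constant. If $\partial_i\rho_i<0$ on $\Omega_0$, then
$$x_i=\max\{z:\rho_i(x_{i-1},z)\ge\nu_i\},$$
which is a concave function of $x_{i-1}$. If $\partial_i\rho_i>0$, then $x_i$ is the corresponding minimum, which is convex. In either case, $x_i$ has at most twice as many monotone pieces as $x_{i-1}$. Its variation during this stage is thus at most $2^{i-j}D$. Summing over $j\le i\le N$ gives $J^*\le2^{N+1}D$. ∎

**Proof of Proposition 7.** Choose an integer $K\ge1$ with $Q:=\lfloor\lambda^K/2\rfloor-1\ge\beta^K$. The iterate $T_\lambda^K$ is piecewise affine, with slopes $\pm\lambda^K$ and finitely many breakpoints. Choose $h\in(0,1/2]$ smaller than the distance between any two breakpoints. Choose $\delta>0$ with $\delta(1+\lambda+\dots+\lambda^{K-1})\le h/2$. Since $T_\lambda$ is $\lambda$-Lipschitz,
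$$|s_{j+K}(t)-T_\lambda^K(s_j(t))|\le h/2\qquad(j+K\le n).$$

Call a closed time interval a *step* of $s_j$ if the values of $s_j$ at its ends differ by $h$. During a step, $s_j$ takes all values in an interval of length $h$. That interval contains at most one breakpoint, so $T_\lambda^K$ is affine on a subinterval of length $h/2$. The step therefore contains two times at which the values of $s_{j+K}$ differ by at least $\lambda^Kh/2-h\ge Qh$. By the intermediate value theorem, it contains $Q$ steps of $s_{j+K}$ with disjoint interiors.

The function $s_0$ has a step. Hence, for $j=K\lfloor n/K\rfloor$, the variation of $s_j$ is at least $hQ^{\lfloor n/K\rfloor}\ge h\beta^{n-K}$. ∎

**Proof of Theorem 8.** Take $\delta$ from Proposition 7 and decrease it until $\lambda(1+\delta)\le2$. Then $\delta<1$ and $B>4$. The functions (5) are concave and continuously differentiable. Their maximum is 4, attained at $x_1=1$ and at $(x_{i-1},x_i)=(0,0)$, respectively. For $i\ge2$, a lower bound on $\rho_i$ bounds $x_i$ from below and $x_i+\lambda|x_{i-1}|$ from above. Thus Assumption 1 holds.

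Write $e_i=x_i-T_\lambda(x_{i-1})$, and let $\alpha_+,\alpha_-$ be the two positive parts in the sum in (5). The larger of them is $(1+e_i/\delta)_+$. Consequently:

- $e_i\ge\delta$ implies $\rho_i\le0$;
- $e_i=0$ and $x_i\ge-B$ imply $\rho_i\in[2,3]$;
- $e_i\le-\delta$ and $x_i\ge-B$ imply $\rho_i=4$.

i) We have $x^0\in[-1,1]^N$, so $\rho_i(x^0)\in[2,3]$ for $i\ge2$. Move $x_1$ at unit speed from $-1/2$ to $1/2$ and then stop, so that $\rho_1=3$ from time 1 on. The function $\rho_2$ is even and concave in $x_1$, so it stays at least 2. The other robustness values do not change.

ii) Take $\rho_i^{max}=7/2$ for all $i$, $\ell_1(t)=1-8\cdot16^{-t}$, and $\ell_i\equiv1$ for $i\ge2$. Since $\rho_1(x^0)=-5$, condition (3) holds, and $\bar\gamma=21/2$. Let
$$V=\{x:|x_1|\le1,\ |e_i|\le\delta\text{ for }i\ge2\}.$$
By induction and $\lambda(1+\delta)\le2$, we have $|x_i|\le1+\delta<B$ on $V$. At a boundary point of $V$, either $\rho_1\in\{4,-12\}$ or some $e_i$ equals $\pm\delta$. Such a point is not in $\Omega(0)$. Hence $\Omega_0\subseteq V$ and $D\le4$.

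On $\Omega_0$, the inequality $\rho_1<7/2$ gives $|\partial_1\rho_1|=8|x_1-1|>2$. For $i\ge2$, the inequality $\rho_i<7/2$ gives $\alpha_+^2+\alpha_-^2>1/2$. Therefore
$$|\partial_i\rho_i|=\frac2\delta(\alpha_++\alpha_-)>1,\qquad|\partial_{i-1}\rho_i|=\frac{2\lambda}\delta|\alpha_+-\alpha_-|\le\lambda|\partial_i\rho_i| .$$

iii) A trajectory that fulfils a design has $0<\rho_i<4$ at all times for $i\ge2$. Let $2\le i\le N-1$. From $\rho_{i+1}>0$ we get $x_{i+1}>-B-2$ and $e_{i+1}<\delta$. Hence
$$\lambda|x_i|=e_{i+1}+1-x_{i+1}<B+4=\lambda B .$$
Thus $x_i>-B$, and $0<\rho_i<4$ forces
$$|x_i-T_\lambda(x_{i-1})|<\delta\qquad(2\le i\le N-1).\tag{6}$$
Finally, $x_1(0)=-1/2$, while $\rho_1(x(1))>0$ gives $x_1(1)>0$. Apply Proposition 7 to $x_1,\dots,x_{N-1}$ and absorb $\beta^{-2}$ into $c$. ∎

**Proof of Proposition 12.** On $W$, the smallest ceiling predicate of a follower has a value in $[1,5]$. Its floor predicate is at least $m-4\ge6$, where confinement is used for $r=1$. Its box predicates are at least $2R-M\ge6$. The first predicate of a leader has a value in $[1-2L,5]$, and the second is at least 6. Hence, on $W$, we have $d_i=F+3-z_r$ for followers and $d_i=\sigma y-L+3$ for leaders.

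At a nominal state, (2) gives $\rho_i\in[2,3]$ for followers and $\rho_i\in[2-2L,3]$ for leaders. A leader at $\sigma L$ has $\rho_i\in[2,3]$. Lowering one follower by 3 from a nominal state, or placing a leader at $\sigma(L+3)$, gives $d_i=6$. Thus $\rho_i^{opt}\ge5$. Since $\ell_i(1)=1/2$ for leaders, (3) holds.

At a boundary point of $W$, some $d_i$ equals $5$ or $\ell_i(0)$. By (2), that point is not in $\Omega(0)$. Hence $\Omega_0\subseteq W$.

The gradient of (1) is a convex combination of the predicate gradients, with weights proportional to $e^{-\eta P_{ip}}$. On $W$, a follower has at most seven floor and box predicates, each of weight at most $e^{-\eta}$. Therefore
$$\partial_i\rho_i\le-(1-7e^{-\eta})+e^{-\eta}\le-1/2 .$$
For a leader, similarly, $\sigma\,\partial_i\rho_i\ge1-2e^{-\eta}\ge1/2$.

For the last claim, choose $\tau\in(0,1]$ such that $\ell_i(\tau)<2-2L$ for the leaders. Traverse the polygonal path by time $\tau$ and then rest. The values of $\rho_i$ at nominal states show that this trajectory fulfils the design. ∎

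**Proof of Proposition 13.** All follower predicates hold at each $t\in[0,1]$. The floor and ceiling predicates give $-M-mr\le z_r\le M+3$. The guard of a leader gives $|y|\le M+m+3$. Hence all states lie in $[-R,R]$, and all box predicates are at least $R$.

Fix a gate, and let agent $i$ be its follower $z_r$. Define
$$g_r=F+3-z_r,\qquad f_r=z_r-z_{r-1}+m,\qquad w_r=f_r+g_r=g_{r-1}+m,$$
where $g_0=F+3+M\le2M+3$. Then $0\le w_r\le2M+mk+3\le2R$. With the other agents held fixed, the values of $z_r$ that satisfy $\psi_i$ form an interval of length $w_r$. On this interval, $d_i=\min\{f_r,g_r\}$. At its midpoint, comparability gives $\rho_i\ge w_r/2-1$.

At $t=0$ we have $g_r=3$ and $f_r\ge m$. Thus $z_r$ lies above the midpoint, and
$$\rho_i\le3\Lambda<(m+3)/2-1\le w_r/2-1 .$$
By concavity, $\partial_i\rho_i(x^0)<0$. Regularity and continuity keep this derivative negative on $[0,1]$.

Now fix $t\in[0,1]$ and put $q=1-1/(2\Lambda)$. If $z_r$ is at or above the midpoint, then $g_r\le w_r/2\le qw_r$. If it is below, then concavity and $\partial_i\rho_i<0$ show that $\rho_i$ is at least its value at the midpoint. In that case $\Lambda f_r\ge w_r/2-1$, so $g_r=w_r-f_r\le qw_r+1$. In both cases,
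$$g_r\le q(g_{r-1}+m)+1=qg_{r-1}+10\Lambda-4 .$$
Since $q^{2\Lambda}\le1/2$, the choice of $k$ gives $q^kg_0\le1$. Hence
$$0\le g_k\le1+2\Lambda(10\Lambda-4)\le E,$$
and $|z_k-F|=|3-g_k|\le E$. ∎

**Proof of Theorem 14.** Let $\delta$ be given by Proposition 7 for $\lambda=3/2$ and $\beta=5/4$. Fix an integer $L\ge\max\{20,E/\delta\}$. Then $L$, $k$ and $R$ depend only on $\Lambda$.

A *tent gate* with input $s$ has $A=L+\frac32s$ and $A'=L-\frac32s$, so its ceiling is $L\,T_{3/2}(s/L)$. Take one leader $y$ with target sign $+1$, its guard, and $n=\lfloor(N-2)/k\rfloor$ tent gates of height $k$ in series, the first fed by $y$. Any remaining agents form a last tent gate of smaller height. The graph is acyclic, and the tasks have the stated form. Let $x^0$ be the nominal state with $y=-L$.

On $W$, the guard has absolute value at most $L+4$. A tent gate whose input satisfies $|s|\le3L/2$ has all its followers in
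$$[-5L/4-2,\ L+2]\subseteq[-3L/2,\ 3L/2].\tag{7}$$
By induction, the circuit is confined.

i) The nominal states with $y=-L$ and $y=L$ differ only in $y$. Traverse the segment between them in unit time and then rest. The effort is $2L$. Each follower has $d_i=3$ at both ends, and hence $d_i\ge3$ along the segment by concavity. The leader has $d_i=3$ at the end point.

ii) Proposition 12 gives $\mu\ge1/2$ and $D\le2M$, and we have $\bar\gamma=2L+3$. In every predicate, the coefficients of the other agents have absolute sum at most $3/2$. Thus $\kappa\le3$.

iii) Let $s_0=y/L$, and let $s_j$ be the output of the $j$th tent gate divided by $L$. Proposition 13 gives $|s_j-T_{3/2}(s_{j-1})|\le E/L\le\delta$ for $1\le j\le n$. Also $s_0(0)=-1$ and $s_0(1)\ge1-3/L$. Proposition 7 proves the claim with $\theta=(5/4)^{1/k}$. ∎

**Proof of Theorems 16 and 17.** Let $\Phi$ be a CNF formula with $n$ variables and $p\ge1$ clauses, and let $\alpha,\omega\in\{\pm1\}^n$ be satisfying assignments. We may assume that no clause contains a variable together with its negation. By repeating literals, we may also assume that every clause has exactly three.

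Here $\Lambda=1$ and $E=20$. With $\delta$ as in the preceding proof, fix an even integer $L_0\ge\max\{80,20/\delta\}$ and put $L=L_0(p+2)$. Then $(p+2)E\le L/4$ and $E/L\le\delta$.

*Step 1: evaluating the formula.* For each variable, take a leader $y_i$ with initial value $L\alpha_i$ and target sign $\omega_i$, together with its guard. The *value* of a literal in this variable is $y_i$ if the literal is positive and $-y_i$ otherwise. For clause $j$, with literal values $\xi_1,\xi_2,\xi_3$, add three gates of height $k$:

| Output | $A$ | $A'$ |
|---|---|---|
| $b_j$ | $-\xi_1$ | $-\xi_2$ |
| $b_j'$ | $b_j$ | $-\xi_3$ |
| $v_j$ | $-b_j'$ | $v_{j-1}$ |

Here $v_0=L$ is a constant, and we write $v=v_p$. At a nominal state, $v$ is the minimum over the clauses of their largest literal value. On $W$, all agents introduced so far have absolute value at most $L+6+2p\le5L/4$.

*Step 2: the two endings.* For Theorem 16, add two gates of height one. The first has output $\zeta$, with $A=v-L/2$ and $A'=v-L/2+2\zeta'$. The second has output $\zeta'$, with $A=A'=\zeta$. These two agents form the only directed cycle. If each exceeds its ceiling by at most $r$, then
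$$\zeta'\le\zeta+r\le v-L/2+\zeta'-|\zeta'|+2r,$$
and therefore
$$|\zeta'|\le v-L/2+2r .\tag{8}$$
On $W$ we may take $r=2$. This gives $|\zeta'|\le3L/4+4$ and $\zeta'-2\le\zeta\le3L/4+2$, so the circuit is confined. When $v=L$, the values $\zeta=\zeta'=L/2$ are nominal.

For Theorem 17, add instead $n'$ tent gates of height $k$ in series, the first fed by $v$. This circuit is acyclic, and it is confined by (7).

In both cases, let $x^0$ and $x^1$ be the nominal states with leaders at $L\alpha$ and $L\omega$, respectively. Both have $v=L$. By concavity of the $d_i$, traversing the segment from $x^0$ to $x^1$ in unit time and then resting satisfies $\bar\phi$ with robustness 3. At $x^1$ all $\rho_i$ lie in $[2,3]$, so $x^1\in\Omega(t)$ for all $t$ in the standard design. This proves property iii).

*Step 3: connected assignments.* Suppose that $\alpha$ and $\omega$ are connected in the solution graph. Take a connecting path with at most $2^n$ edges, and move the leaders along the corresponding edges of $[-L,L]^n$.

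On each edge, every clause has a true literal in a variable that is not being flipped. For a clause containing the flipped variable, this is seen at the end of the edge where that variable's literal is false. Hence the nominal value of $v$ stays equal to $L$, and the agents of Step 2 can rest. The nominal values of the other agents are piecewise affine and 1-Lipschitz in $y$. Proposition 12 now shows that the standard design is realizable, with
$$J^*\le2^{n+1}L .\tag{9}$$

*Step 4: disconnected assignments.* Suppose that $\alpha$ and $\omega$ are not connected, and consider a regular trajectory satisfying $\bar\phi$. We claim that, at some time in $[0,1]$, some clause has no positive literal value.

Otherwise, for every $t\in[0,1]$, the nonempty subcube
$$S(t)=\{s\in\{\pm1\}^n:\ s_iy_i(t)\ge0\text{ for all }i\}$$
consists of satisfying assignments, and so lies in one component of the solution graph. By continuity, $S(t')\subseteq S(t)$ for $t'$ near $t$. This component is therefore locally constant in $t$, and hence constant. But $S(0)=\{\alpha\}$, and $S(1)=\{\omega\}$ because $\omega_iy_i(1)\ge L-3$. This contradiction proves the claim.

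At that time and for that clause $j$, Proposition 13 gives $b_j\ge-E$, $b_j'\ge-2E$ and $v_j\le3E$. It also gives $v_{j'}\le v_{j'-1}+E$ for $j'>j$. Thus
$$v\le(p+2)E\le L/4 .\tag{10}$$

*Step 5: conclusion for one cycle.* The tasks of $\zeta$ and $\zeta'$ imply (8) with $r=3$. Hence $v\ge L/2-6>L/4$ throughout $[0,1]$, which contradicts (10). In the disconnected case, no regular trajectory satisfies $\bar\phi$, so no regular design is realizable. In the connected case, the standard design is realizable by Step 3. The construction takes polynomial time and has polynomially bounded integer coefficients. This proves Theorem 16.

*Step 6: conclusion for acyclic graphs.* In the disconnected case, $v/L$ falls from 1 to at most $1/4$ by (10). Propositions 13 and 7 then give $J^*\ge c(5/4)^{n'}$ for every regular design, with an absolute constant $c>0$.

Choose $n'=(n+p)^{\lceil2/\varepsilon\rceil}$. Since $k=O(\log(p+2))$ and $N=2n+3pk+n'k$, we have $n'\le N=O(n'\log n')$. For all sufficiently large $n+p$, the bound (9) is therefore at most $2^{N^\varepsilon}$, while $c(5/4)^{n'}\ge2^{N^{1-\varepsilon}}$. Smaller formulas can first be padded by repeating a clause. The reduction takes polynomial time for fixed $\varepsilon$, which proves Theorem 17. ∎
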